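# Mining Sequential Patterns that Compress by a Factor c: ETH-Tight Time $n^{\Theta(c)}$ for Highly Compressible Data with Simultaneous Events

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct miners such as GoKrimp look for compressing sequential patterns without generating candidates. We ask how much time this can save in the worst case if the output must really compress. Let $n$ be the number of events, let the alphabet be part of the input, and let $c$ be a target compression factor. When events may share a timestamp, we prove under the Exponential Time Hypothesis (ETH) that reaching factor $c$ takes time $n^{\Omega(c)}$. This holds even if the database is promised to compress by a factor $2^{(\log n)^{1/4}}$. Enumerating all candidates of length $4c$ reaches factor $c$ on such databases, so the exponent is optimal up to a constant. For databases without simultaneous events, and even for itemsets, we prove a lower bound of $n^{\Omega(\sqrt c)}$ under randomized Gap-ETH, with a promised factor of $\sqrt{\log n}$.

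## 1 Introduction

Pattern mining by minimum description length (MDL) summarizes a database with a dictionary that compresses it. Two-phase miners such as Krimp [3] and SeqKrimp [1] select the dictionary from a large pool of candidates, and producing that pool is slow. Lam, Mörchen, Fradkin and Calders [1] therefore asked whether compressing patterns can be found directly, and they proposed the fast heuristic GoKrimp.

Their complexity results do not settle this question. They concern exactly optimal dictionaries and the benefit of the best single pattern. A user needs much less. If some dictionary shrinks the data a millionfold, one that shrinks it a hundredfold may be good enough. A fast direct miner might always reach such a modest target when the structure in the data is overwhelming.

We show that, under standard hypotheses, no such miner exists. The exponent of the running time must grow with the target. With simultaneous events it must grow at the same linear rate as for brute-force candidate generation. Table 1 lists the bounds.

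Table 1: Time needed to reach compression factor $c$ on $n$ events over an unrestricted alphabet $\Sigma$

| Data | Promised optimal factor | Time | Assumption |
|---|---|---|---|
| any | $(8c)^{4c+3}$ | at most $\lvert\Sigma\rvert^{4c}n^{O(1)}$ | none |
| simultaneous events allowed | $2^{(\log n)^{1/4}}$ | at least $n^{\Omega(c)}$ | ETH |
| distinct timestamps, or itemsets | $\sqrt{\log n}$ | at least $n^{\Omega(\sqrt c)}$ | randomized Gap-ETH |

Known gap reductions for cliques and bicliques hide one large structure in an instance. That is not enough here, because such a structure covers a negligible part of the data. Nearly every event must belong to a large pattern when a formula is satisfiable, although the database is built without knowing a satisfying assignment. We achieve this by making the events partial views of zero-knowledge proofs.

The contributions are as follows.

1. We prove the $n^{\Omega(c)}$ bound under ETH for data with simultaneous events (Theorem 1). It also holds when lengths are measured in bits with prefix codes (Corollary 1).
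2. We prove the $n^{\Omega(\sqrt c)}$ bound under randomized Gap-ETH for itemset databases, and hence for ordinary strings (Theorem 2).
3. We check, by a classical counting argument, that candidate enumeration matches the first bound (Theorem 3).

## 2 Preliminaries

**2.1 Sequences and Instances** An *event* is a symbol from $\Sigma$ with a timestamp. A *sequence* is a finite collection of events, and a *database* $D$ is a collection of sequences. We write $n$ for its total number of events. Logarithms are binary.

A *pattern* is a nonempty word $P$ over $\Sigma$. An *instance* of $P$ consists of events of one sequence that spell $P$ at strictly increasing times, within a window of size $W$. Our lower bounds use $W=\infty$. Ties are not discussed in [1]. As for serial episodes [7], we allow simultaneous events, but one instance cannot use two of them.

An *itemset database* is one in which every sequence lists distinct symbols, at distinct times, in one common order.

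**2.2 Complexity Hypotheses** We use the standard bounded-occurrence forms of two hypotheses.

*ETH* [8]. For some $\delta>0$, no algorithm decides 3-SAT on $N$ variables in time $O(2^{\delta N})$, even if each variable occurs at most three times. Clauses here have at most three literals.

*Randomized Gap-ETH* [9, 10]. For some $\delta,\varepsilon>0$ and some $\Delta$, no randomized $O(2^{\delta N})$-time algorithm distinguishes satisfiable formulas on $N$ variables from formulas in which every assignment violates at least $\varepsilon N$ clauses. Each clause has three distinct variables, and each variable occurs at most $\Delta$ times.

**2.3 Two Classical Tools** The first is the counting argument of Kővári, Sós and Turán [11].

**Lemma 1.** *Suppose that at least a fraction $p$ of the cells of an $a\times b$ array are marked, and that $1\le\lambda\le pb/2$. Then some $\lambda$ columns are simultaneously marked in at least $a(p/2)^\lambda$ rows.*

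*Proof.* Choose $\lambda$ distinct columns at random. A row with $d$ marks is marked in all of them with probability at least $(\max(d-\lambda,0)/b)^\lambda$. This is convex and nondecreasing in $d$, and the mean of $d$ is at least $pb$. Apply Jensen's inequality. ∎

The second is a family of algebraic-geometry codes. Let $F$ be the field with $4096$ elements. For a space $A$ of $F$-valued functions, let $A^{(4)}$ be the span of all pointwise products of four members of $A$.

**Lemma 2.** *Let $k\ge64$ be a power of $64$. In time $2^{O(k^2)}$ one can find a linear space $A$ of $F$-valued functions on $62k$ points such that:*

*(A1) $A$ contains the constants;*

*(A2) any values on any set of at most $3k$ points are attained by a member of $A$;*

*(A3) a nonzero member of $A^{(4)}$ has at most $20k$ zeros.*

*Proof.* The tower of Garcia and Stichtenoth [12] contains a function field over $F$ with genus less than $k$ and at least $63k$ rational places. Fix one such place $P_\infty$, and evaluate the Riemann–Roch space $L(5kP_\infty)$ at $62k$ others. Property (A1) is clear. Riemann–Roch gives (A2), since $5k-3k$ exceeds twice the genus. Products of four functions lie in $L(20kP_\infty)$, which gives (A3). So a suitable space exists, and exhaustive search over the $2^{O(k^2)}$ subspaces finds one. ∎

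## 3 Problem Definitions

**3.1 Description Length** We use the encoding of [1]. Every symbol and every pointer occupies one memory cell. Timestamps cost the same under every dictionary and are left out.

**Definition 1. (Encoding)** *An $f\times\ell$ tile is a pattern of length $\ell$ together with $f$ pairwise disjoint instances. Its cost is $\ell+1+f$. An encoding of $D$ is a set of tiles that share no event. Its length is the total cost of its tiles plus the number of uncovered events.*

Two tiles with the same pattern can be merged at a saving, so allowing them does not change the optimum.

**Definition 2. (Compression Factor)** *The factor of an encoding is $n$ divided by its length. The largest factor of an encoding of $D$ is $\rho(D)$.*

For example, four interleavings of $abc$ with $def$ contain 24 events. Two $4\times3$ tiles encode them with length 16, which is a factor of $1.5$.

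**Lemma 3.** *Let $c\ge2$. If $D$ has no $f\times\ell$ tile with $f>c$ and $\ell\ge c$, then $\rho(D)<c$.*

*Proof.* Every tile costs more than $1/f+1/\ell>1/c$ per event, and an uncovered event costs 1. ∎

**3.2 Problem Definition** No candidate set is given, so every pattern may be used.

**Definition 3. (Gap Compression Problem)** *Fix a constant $c$ and a function $R$. In $\mathrm{Gap}(R,c)$ we are given a database with $R(n)\ge c$, and must distinguish $\rho(D)\ge R(n)$ from $\rho(D)<c$.*

Suppose a miner reaches factor $c$ whenever $\rho(D)\ge R(n)$. Running it with a time limit and checking its output solves this problem. Lower bounds for $\mathrm{Gap}(R,c)$ therefore apply to all miners.

## 4 Complexity Analysis

**4.1 Databases with Simultaneous Events** Our main result is the following.

**Theorem 1.** *Assume ETH. There is $\gamma>0$ such that, for every sufficiently large integer $c$, no algorithm solves $\mathrm{Gap}(2^{(\log n)^{1/4}},c)$ in time $O(n^{\gamma c})$ on databases with simultaneous events.*

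Fix $c\ge104$. Let $\varphi$ be a formula as in ETH, with $N$ large in terms of $c$. Let $k$ be the largest power of 64 with $k^3\le N$, and put
$$s=\lceil104k/c\rceil\le k,\qquad R=2^s .$$
Implied constants in this subsection do not depend on $c$.

We first encode satisfying assignments as certificates. Each symbol and each sequence will describe an $O(1/c)$ fraction of a certificate, and an event will record that the two descriptions agree.

*Stations.* Let $H=\mathbb Z_k\times\{0,1\}$, and call its elements stations. Distribute the at most $3N$ clauses evenly among the stations $(a,0)$. Each of these receives at most $12N/k$ occurrences of variables.

Next place the variables, one at a time, at stations $(b,1)$. Each occurrence becomes a *wire* between the station of its clause and the station of its variable. Call $(a,b)$ full if more than $36N/k^2$ wires join $(a,0)$ to $(b,1)$. Each $a$ is in fewer than $k/3$ full pairs, and a variable involves at most three values of $a$. So every variable can be placed without using a full pair. In the end each pair carries at most $B=\lfloor36N/k^2\rfloor+3=O(k)$ wires.

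Put
$$t=s+\lceil B/c\rceil=\Theta(k/c),\qquad w=kct=\Theta(k^2).$$
Give each station $h$ an unknown vector $u(h)\in F^w$. Its coordinates are indexed by pairs $(d,j)$, with *class* $d\in\mathbb Z_k$ and $1\le j\le ct$. Give the wires between $(a,0)$ and $(a+d,1)$ distinct coordinates of class $d$, and require
$$u_{d,j}(a,0)=u_{d,j}(a+d,1)\quad\text{for all }a,d,j. \tag{1}$$

At a variable station, require that wires of the same variable carry equal values. At a clause station, require $\prod(1-\ell)=0$ for each clause. The product runs over the literals of the clause, and $\ell$ is $x$ or $1-x$ for the value $x$ on the corresponding wire. No station has more equations than wires, so these equations can be written as
$$Q_h(u(h))=0\quad\text{for all }h\in H, \tag{2}$$
where $Q_h:F^w\to F^w$ has degree at most 3.

A satisfying assignment gives a solution of (1) and (2). Conversely, a solution gives a satisfying assignment, in which a variable is true exactly when its wires carry 1.

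*Certificates.* Take $A$ from Lemma 2, and identify its points with a disjoint union $H\cup\Omega$, where $|\Omega|=60k$. Choose $\lambda_h\in A$ equal to 1 at $h$ and to 0 at the other stations. For $i\in\Omega$ define
$$\Gamma_i=\Big\{\Big(u,\ \sum_{h\in H}\lambda_h(i)Q_h(u)\Big):u\in F^w\Big\}\subseteq F^{2w}.$$
Define also the linear spaces
$$A_d=\{f\in A: f(a,0)=f(a+d,1)\text{ for all }a\},\qquad A^*=\{E\in A^{(4)}:E|_H=0\}.$$
A *certificate* is a pair $U=(f,E)$ of $F^w$-valued functions with all $f_{d,j}\in A_d$ and all $E_{d,j}\in A^*$.

**Lemma 4.** *If a certificate satisfies $U(i)\in\Gamma_i$ at more than $20k$ points of $\Omega$, then $\varphi$ is satisfiable.*

*Proof.* By (A1), every coordinate of $E-\sum_h\lambda_hQ_h(f)$ lies in $A^{(4)}$. It has more than $20k$ zeros, so it vanishes identically. Evaluating at a station $h$ gives $Q_h(f(h))=E(h)=0$. Thus $f|_H$ satisfies (2). It satisfies (1) by the definition of $A_d$. ∎

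Identify $F^t$ with the extension field $K$ of degree $t$ over $F$. For an $F$-space $A'$ of functions, the $t$-tuples of members of $A'$ then form the $K$-space $A'\otimes K$.

Cut the $ct$ coordinates of each class into $c$ runs of length $t$. Let $U_b$ consist of the $b$-th run of every class, in both $f$ and $E$. The certificates are then exactly the tuples $(U_1,\dots,U_c)\in\mathcal C^c$, where
$$\mathcal C=\bigoplus_{d\in\mathbb Z_k}(A_d\otimes K)\ \oplus\ (A^*\otimes K)^k .$$
This is a $K$-space of $K^{2k}$-valued functions. By (A1) and (A3), two members of $\mathcal C$ that agree at more than $20k$ points are equal. We regard $\Gamma_i$ as a subset of $(K^{2k})^c$ in the same way.

**Lemma 5.** *In time $2^{O(k)}$ one can find sets $I_1,\dots,I_R\subseteq\Omega$ of size $s$ such that any $c$ of them, with distinct indices, cover more than $20k$ points.*

*Proof.* Choose the sets one at a time. Let $\Phi=\sum_X(3/2)^{s\,m(X)}$, where $X$ ranges over the subsets of $\Omega$ of size $20k$ and $m(X)$ counts the chosen sets inside $X$. A random $s$-set lies in $X$ with probability at most $3^{-s}$. Hence some choice multiplies $\Phi$ by at most $1+2^{-s}$, and exhaustive search finds it. After $R$ steps,
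$$\Phi\le e\cdot2^{60k}<(3/2)^{104k}\le(3/2)^{sc}.$$
So $m(X)<c$ for every $X$. ∎

The next lemma is the key step. Ordinary zero knowledge would make all valid views equally likely. We need each of them to occur exactly once.

**Lemma 6.** *If $\varphi$ is satisfiable, there is a set $\mathcal U$ of certificates such that, for every $g$, restriction to $I_g$ is a bijection from $\mathcal U$ onto $\prod_{i\in I_g}\Gamma_i$.*

*Proof.* Let $A^0=\{f\in A:f|_H=0\}$. Since $|H|+s\le3k$, property (A2) shows that restriction maps $A^0\otimes K$ onto $K^{I_g}$. Therefore, for $y_1,\dots,y_s\in A^0\otimes K$, the determinant $\det(y_j(i))_{j\le s,\,i\in I_g}$ is a nonzero polynomial of degree $s$ in the coordinates of the $y_j$.

The product of these determinants over all $g$ has degree $s2^s<|K|$, so it is nonzero for some choice of the $y_j$. Let $Y$ be their $K$-span. Then $Y$ restricts bijectively onto $K^{I_g}$ for every $g$.

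By (A2), extend a solution of (1) and (2) to a function $f^0$ with coordinates in $A$. View $f^0$ as $kc$ functions with values in $K$, and put
$$\mathcal U=\Big\{\Big(f,\ \sum_h\lambda_hQ_h(f)\Big): f\in f^0+Y^{kc}\Big\}.$$
Each such $f$ agrees with the solution on $H$, so these pairs are certificates. The map $f\mapsto f|_{I_g}$ is a bijection onto $(F^w)^{I_g}$. At each $i\in I_g$, the second component is the one that $\Gamma_i$ prescribes. ∎

*The database.* Fix a set $Z\subseteq K$ of size $R$. The following construction does not use $\mathcal U$.

- A *symbol* is a pair $(g,\alpha)$ with $1\le g\le R$ and $\alpha=(\alpha_0,\dots,\alpha_c)$. Each $\alpha_b$ is a map $I_g\to K^{2k}$, and we require $(\alpha_1(i),\dots,\alpha_c(i))\in\Gamma_i$ for all $i\in I_g$.
- There is one *sequence* for each $(z,V)\in Z\times\mathcal C$.
- Sequence $(z,V)$ contains symbol $(g,\alpha)$, once and at time $g$, exactly when
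$$\alpha_0+z\alpha_1+\dots+z^c\alpha_c=V|_{I_g}. \tag{3}$$

Call this database $D_\varphi$.

**Lemma 7.** *If $\varphi$ is satisfiable, the events of $D_\varphi$ can be partitioned into $R\times R$ tiles. Hence $\rho(D_\varphi)\ge R/3$.*

*Proof.* For $U_0\in\mathcal C$ and $(U_1,\dots,U_c)\in\mathcal U$, write $\hat U=(U_0,\dots,U_c)$ and take the pattern
$$(1,\hat U|_{I_1})\,(2,\hat U|_{I_2})\cdots(R,\hat U|_{I_R}).$$
For each $z\in Z$ it has an instance in the sequence $(z,\sum_{b=0}^cz^bU_b)$. These instances form an $R\times R$ tile.

Consider an event with symbol $(g,\alpha)$ in sequence $(z,V)$. By Lemma 6, exactly one member of $\mathcal U$ restricts to $(\alpha_1,\dots,\alpha_c)$. A tile containing the event must use that member, and it must use $U_0=V-\sum_{b\ge1}z^bU_b$. Equation (3) gives $U_0|_{I_g}=\alpha_0$, so this tile does contain the event. Thus every event lies in exactly one tile. Each tile costs $2R+1\le3R$. ∎

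**Lemma 8.** *If $\varphi$ is unsatisfiable, $D_\varphi$ has no $f\times\ell$ tile with $f>c$ and $\ell\ge c$. Hence $\rho(D_\varphi)<c$.*

*Proof.* Suppose there is such a tile. Times increase strictly along an instance, so the symbols of its pattern have distinct indices $g$. By Lemma 5, the union $J$ of their sets $I_g$ has more than $20k$ points.

A symbol occurs at most once in a sequence, so the pattern occurs in $c+1$ different sequences $(z_j,V_j)$. If two of the $z_j$ were equal, then by (3) the corresponding $V_j$ would agree on $J$ and so coincide. The $z_j$ are therefore distinct.

Inverting a Vandermonde matrix over $K$ gives $U_0,\dots,U_c\in\mathcal C$ with $\sum_bz_j^bU_b=V_j$ for all $j$. Let $(g,\alpha)$ be a symbol of the pattern, and let $i\in I_g$. By (3), the polynomial $\sum_bz^b(\alpha_b(i)-U_b(i))$ vanishes at $c+1$ values of $z$. Its degree is at most $c$, so $\alpha_b(i)=U_b(i)$ for all $b$.

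The certificate $(U_1,\dots,U_c)$ thus takes a value in $\Gamma_i$ at every $i\in J$. This contradicts Lemma 4. Lemma 3 now gives $\rho(D_\varphi)<c$. ∎

*Proof of Theorem 1.* Equation (3) determines $\alpha_0$, so every sequence has $|F|^{ws}$ events at each time. Hence $n=R^2|\mathcal C||F|^{ws}$. We have $\log|\mathcal C|=O(k^2t)$ and $ws=\Theta(k^3/c)$, and therefore
$$\log n=\Theta(k^3/c)=\Theta(N/c).$$
The database is built in time $2^{O(k^2)}+n^{O(1)}=2^{O(N/c)}$.

Since $\log R\ge k/c$ and $(\log n)^{1/4}=O(k^{3/4})$, we have $R/3\ge2^{(\log n)^{1/4}}\ge c$ for large $N$. By Lemmas 7 and 8, an $O(n^{\gamma c})$-time algorithm would decide $\varphi$ in time $2^{O(N/c)}+2^{O(\gamma N)}$. For small $\gamma$ and large $c$ this contradicts ETH. ∎

**4.2 Lengths Measured in Bits** Many MDL miners use variable-length codes [2, 3, 5], so it is worth checking that unit costs are not the source of the hardness. Let an encoding choose two prefix codes freely. The first spells the symbols of the patterns in the dictionary. The second names patterns and symbols, and is used for pointers and uncovered events. Timestamps and code tables are not charged. The *bit factor* is $n\log|\Sigma|$ divided by the number of bits used.

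**Corollary 1.** *Under ETH, and for databases with simultaneous events, Theorem 1 also holds with $\rho$ replaced by the optimal bit factor.*

*Proof.* In $D_\varphi$ we have $\log|\Sigma|=\Theta(\log n)$. If $\varphi$ is satisfiable, Lemma 7 with fixed-length codes gives a bit factor of $\Omega(R)$.

Let $\varphi$ be unsatisfiable. The space $\mathcal C$ contains $(A^0\otimes K)^{2k}$, so it restricts onto all maps $I_g\to K^{2k}$. Hence every symbol occurs exactly $n/|\Sigma|$ times, and no codeword of either code is used more often than that.

By Lemma 8, either at least half of the events lie in tiles with $f\le c$, or at least half are uncovered or lie in tiles with $\ell<c$. So one of the two codes is used at least $n/(2c)$ times. Each of its codewords then has relative frequency at most $2c/|\Sigma|$. By Shannon's bound the encoding needs at least $\frac n{2c}\log\frac{|\Sigma|}{2c}$ bits. For large $N$ the bit factor is below $3c$, and rescaling $c$ completes the proof. ∎

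**4.3 Databases without Simultaneous Events** Lemma 8 used ties to keep two symbols with the same index out of one pattern. Without ties we need a different reduction. Notation in this subsection is independent of Section 4.1.

**Theorem 2.** *Assume randomized Gap-ETH. There is $\gamma>0$ such that, for every sufficiently large integer $c$, no randomized algorithm solves $\mathrm{Gap}(\sqrt{\log n},c)$ in time $O(n^{\gamma\sqrt c})$, even on itemset databases.*

The sampling of vertices and the count in Lemma 11 adapt arguments of Manurangsi [13] and Chalermsook et al. [14]. The new part is making the whole database compressible.

*A private constraint system.* Let $\varphi$ be as in Gap-ETH, and compute modulo 2. Represent each variable as the sum of $m=4\Delta+5$ bits, its *shares*. The shares of one variable form a *block*. Complementing the first share when necessary gives each literal $m$ bits whose sum is 1 exactly when the literal is false.

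For each clause take the complete graph on the *nodes* $v\in\{1,\dots,m\}^3$. A node selects one bit of each of the three literals. Let $\pi_v$ be the product of these bits, so that $\sum_v\pi_v=1$ exactly when the clause is violated. Put a new bit $r_e$ on every edge, and impose the *node equations*
$$\pi_v=\sum_{e\ni v}r_e .$$
On a connected graph, such equations are solvable exactly when their left sides sum to 0.

Break each node equation into gates, with a new bit and a constraint for each gate. Two AND gates compute $\pi_v$. A chain of XOR gates then adds all but two of the edge bits at $v$. A final constraint says that the last gate and the two remaining edge bits sum to 0. Every constraint involves three distinct bits, including a gate of its node. The edge bits and gates of a clause form a block.

Blocks have bounded size, and each bit is in at most $d=O(1)$ constraints. Let $q$ be a large constant. Pack whole blocks into $t$ *chunks* of exactly $q$ bits, padding with dummy bits, so that the total number of bits is $N'=qt=\Theta(N)$. Here $N$ is large in terms of $q$, and implied constants do not depend on $q$. If $\varphi$ is a no-instance, every assignment of the bits violates at least $\varepsilon'N'$ constraints, for a constant $\varepsilon'>0$.

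If $\varphi$ is satisfiable, fix a satisfying assignment and define a distribution $\mu$ on solutions. Choose the shares uniformly subject to their sums, and the edge bits uniformly subject to the node equations. Then evaluate the gates and set the dummy bits to 0.

**Lemma 9.** *Let $T$ contain at most four bits of each chunk. From $\varphi$ alone, in time $2^{O(t)}$, one can compute a distribution $\mu_T$ on $\{0,1\}^T$ such that:*

*(i) its nonzero probabilities are at least $2^{-O(t)}$;*

*(ii) every assignment in its support satisfies all constraints contained in $T$;*

*(iii) if $\varphi$ is satisfiable, it is the marginal of $\mu$ on $T$.*

*Proof.* Mark as *observed* the node of every gate in $T$, and one end of every edge whose bit is in $T$. A share is observed if it lies in $T$ or is selected by an observed node. Each clause has at most four observed nodes, so each variable has at most $4+4\Delta<m$ observed shares.

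Choose the observed shares uniformly. Choose the edge bits at observed nodes uniformly subject to the equations of those nodes. These equations are independent, because each observed node has an edge to an unobserved one. Evaluate the gates of the observed nodes, set dummy bits to 0, and restrict to $T$. This defines $\mu_T$ from $O(t)$ fair coins, which gives (i) and the time bound.

A constraint inside $T$ includes a gate, so its node is observed and the constraint holds. This gives (ii).

Under $\mu$, the observed shares are independent and uniform, since each variable has an unobserved share. Now fix all shares. In each clause the unobserved nodes form a connected graph. So every solution of the observed equations extends to the remaining edges, and all have the same number of extensions. This gives (iii). ∎

*The database.* A *vertex* is a pair $(S,\alpha)$, where $S$ contains exactly two bits of each chunk and $\alpha\in\{0,1\}^S$. There are $M=\binom q2^t$ choices of $S$. Put
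$$\varepsilon_0=\frac{\varepsilon'}{10d},\qquad L=\Big\lfloor\frac{\varepsilon_0t}{24q}\Big\rfloor .$$
Take a left and a right copy of the vertex set, and keep each vertex independently with probability $2^L/M$.

The *weight* of a left vertex $(S,\alpha)$ and a right vertex $(S',\beta)$ is 0 if they disagree on a bit. Otherwise it is $\mu_{S\cup S'}(\alpha\cup\beta)$. Sort the kept pairs of positive weight into the $O(t)$ classes $(2^{-j-1},2^{-j}]$. Let $G$ be the class of largest total weight.

The database $D$ has a symbol for each left vertex of $G$. It has a sequence for each right vertex of $G$, listing its neighbours in a fixed order. This is an itemset database with $n=|G|$, and its tiles are the bicliques of $G$.

**Lemma 10.** *If $\varphi$ is satisfiable, then with probability $1-o(1)$ we have $\rho(D)\ge\sqrt{8t}$ and $n\ge t$.*

*Proof.* For $y\in\{0,1\}^{N'}$, let $X_y$ and $Y_y$ be the kept left and right vertices that agree with $y$. Their sizes are binomial with mean $2^L$. By Chernoff's bound and a union bound, with probability $1-o(1)$ all these sizes are at least $2^{L-1}$.

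By Lemma 9(iii), any set $G'$ of kept pairs has total weight
$$\mathbb E_{y\sim\mu}\,|G'\cap(X_y\times Y_y)| .$$
In particular $G$ is nonempty. Let $R=\lceil4\sqrt{8t}\rceil$, and let $G'\subseteq G$ have at least $n/R$ pairs. Weights in $G$ differ by a factor of at most 2, so $G'$ carries a fraction $p\ge1/O(Rt)$ of the weight of all kept pairs. For some $y$, it therefore occupies at least a fraction $p$ of $X_y\times Y_y$.

Since $(2/p)^R\le2^{O(\sqrt t\log t)}=2^{o(L)}$, Lemma 1 finds an $R\times R$ tile in $G'$. Taking $G'=G$ shows that $n\ge R^2\ge t$.

Remove such tiles until fewer than $n/R$ events remain. The resulting encoding has length at most $(2R+1)n/R^2+n/R\le4n/R$. ∎

**Lemma 11.** *There is a constant $C$, independent of $q$, such that if $\varphi$ is a no-instance and $c\ge Cq^2$, then with probability $1-o(1)$ the graph $G$ has no $c\times c$ biclique.*

*Proof.* We construct $2^{O(N')}$ sets of vertices, called *containers*, each of size at most $M2^{-2L}$. Every biclique of positive-weight pairs, before sampling, will have one side inside a container.

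This suffices. A container has $c$ kept vertices with probability at most $2^{-Lc}$. Since $Lc=\Omega(CN')$, a union bound applies when $C$ is large.

Call a bit together with a value a *setting*. Fix a biclique, and let $A$ and $B$ be the sets of settings used on its two sides, with $|A|\le|B|$. A bit used on both sides has one and the same value there, and we call it *common*. Every bit therefore contributes at most 2 to $|A|+|B|$. So $\Lambda=N'-|A|\ge0$, and at most $2\Lambda$ bits contribute less than 2.

Let $d_A$ and $d_B$ count the bits with both settings in $A$ and in $B$, respectively. A bit counted by $d_B$ is absent from $A$, so $\Lambda\ge d_B-d_A$. At most $2d_A+3\Lambda$ bits are therefore not common.

We choose a set $\Pi$ of disjoint pairs of settings from $A$, such that no vertex on the $A$ side contains a pair of $\Pi$.

- If $\Lambda\ge\varepsilon_0N'$, let $\Pi$ be empty.
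- Otherwise, if $d_A\ge\varepsilon_0N'$, pair the two settings of each bit counted by $d_A$.
- Otherwise, fewer than $5\varepsilon_0N'$ bits are not common. So the common values violate at least $\varepsilon'N'/2$ constraints whose three bits are all common. Select at least $\varepsilon'N'/(6d)\ge\varepsilon_0N'$ of these with disjoint bits, and pair the settings of the first two bits of each. Some vertex on the other side contains the third setting. By Lemma 9(ii), no vertex on the $A$ side contains the pair.

The container consists of all vertices that use only settings from $A$ and contain no pair of $\Pi$. It is determined by $A$ and a set of constraints, so there are $2^{O(N')}$ containers.

It remains to bound their size. Let $A$ have $a_j$ settings in chunk $j$, so that $2\le a_j\le2q$. The function $\ln a+\ln(a-1)$ is concave, and its tangent at $a=q$ gives
$$\prod_j\binom{a_j}2\le M e^{-2\Lambda/q}.$$
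In the first case this is at most $Me^{-2\varepsilon_0t}\le M2^{-2L}$.

In the other cases $|\Pi|\ge\varepsilon_0qt$. Choose two settings of $A$ uniformly and independently in each chunk. It is enough to show that all pairs of $\Pi$ are avoided with probability at most $\exp(-|\Pi|/(12q^2))$, since this is at most $2^{-2L}$.

If at least a third of the pairs lie within single chunks, this follows from independence and $\binom{a_j}2\le2q^2$.

Otherwise some bipartition of the chunks separates at least $|\Pi|/3$ pairs. Make the choices in the first part, and let $X$ count the chosen settings whose partner lies in the second part. Then $X$ is a sum of independent variables in $[0,2]$, and $\mathbb EX\ge|\Pi|/(3q)$. The second part avoids the $X$ partners with probability at most $e^{-X/(2q)}$. Using $e^{-x}\le1-x/2$ on $[0,1]$ in each chunk, we obtain
$$\mathbb E\,e^{-X/(2q)}\le e^{-\mathbb EX/(4q)}\le\exp\big(-|\Pi|/(12q^2)\big).\qquad∎$$

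*Proof of Theorem 2.* Take $q=\lfloor\sqrt{c/C}\rfloor$. The expected number of kept vertices on a side is $4^t2^L\le8^t$. Answer "no" if a side has more than $16^t$ kept vertices, or if $n<t$. For satisfiable $\varphi$ this happens with probability $o(1)$.

Otherwise $\log n\le8t=O(N/\sqrt c)$. By Lemmas 10, 11 and 3, solving $\mathrm{Gap}(\sqrt{\log n},c)$ on $D$ classifies $\varphi$ with probability $1-o(1)$. Building $D$ takes time $2^{O(t\log q)}$. An $O(n^{\gamma\sqrt c})$-time algorithm would thus give a total time of $2^{O(N\log q/q)}+2^{O(\gamma N)}$. For small $\gamma$ and large $c$ this contradicts Gap-ETH. ∎

## 5 Algorithms

Theorem 1 is matched by the simplest two-phase miner. It takes every word of one length as a candidate, and it extracts instances by the leftmost rule of [1].

**Algorithm 1** Enumerate($D,c$)

```
1: Input: database D and target factor c
2: Output: an encoding of D
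3: for every word P of length 4c over Σ do
4:     collect leftmost instances of P among the uncovered events,
       each disjoint from the earlier ones, until none is left
5:     if at least 8c instances were collected then
6:         output them as a tile and mark their events as covered
7:     end if
8: end for
```

An instance is found by trying each starting event and repeatedly taking the earliest later match. We need only that line 4 produces a maximal family. It does not have to be a largest one.

**Theorem 3.** *For every window size $W$ and every integer $c\ge2$, Algorithm 1 runs in time $|\Sigma|^{4c}n^{O(1)}$. If $\rho(D)\ge(8c)^{4c+3}$, it reaches a factor of at least $c$.*

*Proof.* The time bound is clear. Each output tile costs at most $1/(4c)+2/(8c)=1/(2c)$ per event. It is therefore enough to show that at most $n/(2c)$ events stay uncovered.

Put $r=\rho(D)/(4c)\ge32c^2(8c)^{4c}$. In an optimal encoding, call a tile large if both of its sides are at least $r$. Every event outside the large tiles costs at least $1/r$, so there are at most $n/(4c)$ such events.

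Suppose the algorithm leaves more than $n/(2c)$ events uncovered. Then they fill at least a fraction $1/(4c)$ of some large tile. A subsequence of an instance is again an instance. So by Lemma 1, some word $P$ of length $4c$ has at least $r(8c)^{-4c}\ge32c^2$ disjoint instances that are entirely uncovered at the end.

When $P$ was processed, the maximal family of line 4 met all of these instances. Each member meets at most $4c$ of them, so the family had at least $8c$ members. It was therefore accepted and covered an event of each instance, which is a contradiction. ∎

Under ETH, Theorems 1 and 3 give a time of $n^{\Theta(c)}$ for reaching factor $c$ on highly compressible data with simultaneous events. Raising the promised factor from the constant $(8c)^{4c+3}$ to $2^{(\log n)^{1/4}}$ does not change the order of the exponent.

## 6 Related work

Three lines of work are relevant: MDL pattern mining, gap problems in parameterized complexity, and zero-knowledge proofs.

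Krimp [3] selects compressing itemsets from candidates, and Slim [4] mines them directly. For sequences, direct miners include GoKrimp [1, 2] and SQS [5]. Galbrun [6] surveys the area. Lam et al. [1] argue NP-hardness of dictionary selection from textual substitution [15]. They relate the best single pattern to maximum edge biclique. Recent papers prove strong inapproximability for tokenisation [16, 17]. Tokens there are contiguous and limited in number, so all candidates can be listed in polynomial time. On the algorithmic side, Feder and Motwani [18] compress dense graphs by repeatedly removing bicliques. Theorem 3 and the last step of Lemma 10 apply their idea. We know of no earlier bound on mining time in terms of the target compression factor.

Chalermsook et al. [14], building on Manurangsi [13], showed under Gap-ETH that finding a $c\times c$ biclique takes time $n^{\Omega(\sqrt c)}$, even when a much larger one exists. Theorem 2 strengthens this to graphs whose edges are almost entirely partitioned into much larger bicliques. Under ETH alone, gap lower bounds are known for constraint satisfaction and clique [19, 20], and a tight one is known for decoding [21]. A recent note [22] derives total fixed-parameter inapproximability of clique from a hypothesis without a gap. These results concern a single hidden solution and give no tiling of the instance. Our arrangement of wires in parallel coordinates resembles the vectorization in [19].

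Feige and Kilian [23] introduced zero knowledge as a way to pass from one large solution to a cover by solutions, for graph colouring. The consistency test (3) is a form of the masked interleaved-code test of Ligero [24]. The certificates use algebraic-geometry secret sharing [25]. Rubinstein [26] used such codes to remove a logarithmic loss in fine-grained reductions, as we do. The constraint system of Section 4.3 follows the idea of private circuits [27]. What we add is the passage from uniform views to disjoint tiles, exactly in Lemmas 6 and 7 and approximately in Lemma 10.

## 7 Conclusions and future work

Under ETH, for highly compressible data with simultaneous events, direct mining can improve on candidate enumeration by at most a constant factor in the exponent. Under randomized Gap-ETH, even for itemsets, every polynomial-time miner misses some constant target on databases whose optimal factor tends to infinity.

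For data without simultaneous events we have not determined the exponent. Our bounds place it between the orders $\sqrt c$ and $c$. All our lower bounds are worst-case results and use large alphabets, which Theorem 3 shows to be necessary. It remains to find conditions, satisfied by real data, under which direct miners provably compress well.
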